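# A short proof of consistency for the jump information criterion

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The jump information criterion of Xia & Qiu (2015) selects the number of jumps in a piecewise smooth regression curve. We give a short, self-contained proof of their main theorem, an almost sure bound on the error of the selected number. The proof applies one algebraic identity to each fitted jump. It needs neither sharp rates for the estimated jump locations nor an expansion of the fitted curve. We keep their model and bandwidth range and make three conditions explicit. The penalty factor is of smaller order than the number of observations in a window; the detector's response to a step peaks only at the step, as it does for every admissible unimodal kernel; and the errors satisfy a tail condition, for which a finite third moment suffices. Counterexamples show that the theorem is false if any one of these conditions is dropped. Under them, its $O(1)$ bound improves to $o(1)$. For the tuning that Xia & Qiu recommend, finite variance can replace the tail condition.

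*Some key words*: Information criterion; Jump regression analysis; Local linear smoothing; Strong consistency; Summation by parts.

## 1. INTRODUCTION

A smoother blurs any discontinuity that it has not been told about, so a curve with jumps is usually fitted after the jumps have been located. Differences of one-sided kernel estimators are a standard tool for locating them (Müller, 1992; Wu & Chu, 1993; Qiu, 1994; Loader, 1996). The estimated steps can then be subtracted and the remainder smoothed (Kang et al., 2000). One must still decide how many steps to subtract.

For piecewise constant means, Yao (1988) made this choice by Schwarz's criterion, and Grønneberg et al. (2026) derive criteria of Akaike and Bayesian type. Other approaches use sample splitting (Zou et al., 2020) or multiple testing (Jia & Zhang, preprint). For piecewise smooth curves, Xia & Qiu (2015) penalize each fitted jump by a negative power of its estimated size. Their main result, Theorem 3, bounds the error of the selected number of jumps.

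They reach it through uniform rates for the detector, followed by rates for the locations, the sizes and the fitted curve. These are given separately for too few and too many jumps, and include the bias profile near a missed jump. We know of no other proof. Our comparison rests on their main text, since their supplement was not available to us.

In this paper, we work directly with the residual vector. Fitting one more jump subtracts a vector of bounded variation supported in a single window. Expanding a square gives the change in the residual sum of squares, and summation by parts controls the cross term. This one calculation treats true and spurious jumps, with no fixed bound on the number fitted. Apart from the sample mean of the squared errors, randomness enters only through the largest sum of errors within a window. We use no result of Xia & Qiu. Their theorem needs conditions on the penalty, the kernel and the tails that its statement omits; §§2–3 give these conditions, and §4 shows that none can be dropped.

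The individual tools are familiar. Separating underfitting from overfitting follows Yao (1988), and locating a jump by the peak of the detector follows the kernel literature above. Tracking the residual norm one step at a time is standard for greedy fitting (Mallat & Zhang, 1993). Our one tail estimate is a truncation argument in the manner of Fuk & Nagaev (1971).

## 2. STATISTICAL METHODS

### 2·1. *Statistical model*

Let $x_i=i/n$ and

$$
Y_i=f(x_i)+\varepsilon_i\quad(i=1,\dots,n),\qquad f(x)=f_C(x)+\sum_{j=1}^{m_0}d_j\,\mathbb 1\{x>s_j\}.
$$

The errors $\varepsilon_1,\varepsilon_2,\dots$ are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. The $s_j$ are distinct points of $(0,1)$ and the $d_j$ are nonzero. The function $f_C$ is continuous on $[0,1]$ and has a bounded second derivative away from the $s_j$, so it is Lipschitz.

For a bandwidth $h=h_n$, write $N=nh$ and $r=(\log n/N)^{1/2}$. The first two assumptions are those of Xia & Qiu.

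*Assumption* 1. Both $\log n/(nh^3)$ and $nh^5/\log n$ tend to zero. Equivalently, $r=o(h)$ and $h^2=o(r)$.

*Assumption* 2. The kernel $K$ is a symmetric density that vanishes outside $[-1/2,1/2]$ and is Lipschitz on that interval.

The *window* at $t$ is $[t-h/2,t+h/2]$. A *block* is a set of at most $N+1$ consecutive indices in $\{1,\dots,n\}$. We measure the noise by

$$
\eta=h^2+\frac1N\max_{\text{blocks }B}\Big|\sum_{i\in B}\varepsilon_i\Big|.
$$

The law of the iterated logarithm gives $\max_{k\le n}|\varepsilon_1+\dots+\varepsilon_k|=O\{(n\log\log n)^{1/2}\}$ almost surely (Hartman & Wintner, 1941). Hence, under Assumption 1, almost surely

$$
\eta=O(\bar\eta),\qquad \bar\eta=(n\log\log n)^{1/2}/N\to0. \tag{1}
$$

Throughout, $c$ and $C$ are positive constants that may change from line to line, and inequalities are asserted for all large $n$.

### 2·2. *Model estimation with a given number of jumps*

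Put $K_c=K$, $K_-(z)=K(z)\mathbb 1\{z<0\}$ and $K_+(z)=K(z)\mathbb 1\{z\ge0\}$. With $z_i=(x_i-x)/h$, the local linear weights are

$$
W_{a,i}(x)=\frac{K_a(z_i)}{N}\,\frac{\mu_{a,2}-\mu_{a,1}z_i}{\mu_{a,0}\mu_{a,2}-\mu_{a,1}^2},\qquad \mu_{a,k}=\frac1N\sum_{i=1}^n z_i^kK_a(z_i)\quad(a=c,-,+).
$$

The detector is $M(x)=\sum_i\{W_{+,i}(x)-W_{-,i}(x)\}Y_i$, for $x\in D=[h/2,1-h/2]$.

Fix $\kappa>1/2$. Let $\hat s_j$ maximize $|M|$ over the points of $D$ farther than $\kappa h$ from $\hat s_1,\dots,\hat s_{j-1}$, and put $\hat d_j=M(\hat s_j)$. If the supremum is not attained, take any such point, other than a design point, where $|M|$ is at least $1-1/n$ times the supremum. The search exhausts $D$ after $m^*\le2/h$ steps.

The fit with $m$ jumps subtracts the first $m$ estimated steps and smooths what is left. Let $H$ be the matrix with entries $H_{ik}=W_{c,k}(x_i)$, and let $1_t$ be the vector with entries $\mathbb 1\{x_i>t\}$. Define $u_t=(I-H)1_t$ and $\hat u_j=u_{\hat s_j}$. The residual vector and its sum of squares are

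$$
\rho_m=(I-H)Y-\sum_{j=1}^m\hat d_j\hat u_j,\qquad \mathrm{SSR}(m)=\|\rho_m\|^2 .
$$

The limiting response of the detector to a unit step at distance $|\tau|h$, for $|\tau|\le1/2$, is

$$
g(\tau)=\int_{|\tau|}^{1/2}K^*(z)\,dz,\qquad K^*(z)=K(z)\frac{\nu_2-\nu_1z}{\nu_0\nu_2-\nu_1^2},\qquad \nu_k=\int_0^{1/2}z^kK(z)\,dz .
$$

This function is continuous, and $g(0)=1$.

*Assumption* 3. For $0<|\tau|\le1/2$, $|g(\tau)|<1$.

Xia & Qiu assert that $|g|$ peaks at zero, but this does not follow from Assumption 2. We show in §S5 that Assumption 3 holds whenever $K$ is also nonincreasing on $[0,1/2]$.

PROPOSITION 1. *Under Assumptions 1–3, almost surely, the true jumps can be labelled so that*

$$
\hat s_j-s_j=o(h),\quad \hat d_j-d_j=o(1)\quad(j\le m_0),\qquad |\hat d_j|\le C\eta\quad(m_0<j\le m^*).
$$

The labelling may depend on $n$ if some of the $|d_j|$ are equal. We need no finer information about the estimators.

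### 2·3. *Jump information criterion*

For a fixed $\gamma\ge0$ and a penalty factor $P=P(n)>0$, the criterion is

$$
\mathrm{JIC}(m)=n\log\{\mathrm{SSR}(m)/n\}+P\sum_{j=1}^m|\hat d_j|^{-\gamma},
$$

and $\hat m$ is any minimizer over $0\le m\le m^*$. In their condition (10), Xia & Qiu ask that $Nhr^\gamma<P<N$. We need no lower limit, but the upper limit must be read as an order relation.

*Assumption* 4. The penalty factor satisfies $P=o(N)$.

Since $\rho_{m-1}=\rho_m+\hat d_m\hat u_m$, the gain from the $m$th jump is exactly

$$
\Delta_m=\mathrm{SSR}(m-1)-\mathrm{SSR}(m)=\hat d_m^2\|\hat u_m\|^2+2\hat d_m\langle\rho_m,\hat u_m\rangle. \tag{2}
$$

This identity leads to the following result.

PROPOSITION 2. *Under Assumptions 1–3, almost surely:*

(a) $\mathrm{SSR}(m)/n\to\sigma^2$ *uniformly in* $0\le m\le m^*$;

(b) $\Delta_m=d_m^2\|\hat u_m\|^2+o(N)\ge cN$ *for* $1\le m\le m_0$;

(c) $\sum_{m>m_0}|\Delta_m|\le Cn\eta(h+\eta)$.

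Each true jump therefore gains more than its penalty. Part (c) bounds the gain from all spurious jumps together, which limits how many of them the criterion can accept.

## 3. STATISTICAL PROPERTIES

The first theorem requires no moment beyond the variance.

THEOREM 1. *Under Assumptions 1–4, almost surely, for all large $n$,*

$$
0\le\hat m-m_0\le C\,n\eta^{1+\gamma}(h+\eta)/P. \tag{3}
$$

Put $K_n=\min(N,Pr^{-\gamma})$ and $R_n=nh^2+Pr$. Theorem 3 of Xia & Qiu states that, almost surely,

$$
(K_n/R_n)\,|\hat m-m_0|=O(1). \tag{4}
$$

THEOREM 2. *Suppose that Assumptions 1–4 hold, together with one of the following conditions:*

(i) $\max_{i\le n}|\varepsilon_i|=O\{(nh\log n)^{1/2}\}$ *almost surely;*

(ii) $\gamma\le1$ *and* $\liminf nh^5>0$.

*Then (4) holds with $o(1)$ in place of $O(1)$. In particular, if $\liminf K_n/R_n>0$, then almost surely $\hat m=m_0$ for all large $n$. Under (i), this last conclusion holds whenever $P/(Nr^{1+\gamma})\to\infty$.*

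If $E|\varepsilon_1|^3<\infty$, then (i) holds for every bandwidth allowed by Assumption 1. Indeed, the Borel–Cantelli lemma gives $\max_{i\le n}|\varepsilon_i|=o(n^{1/3})$ almost surely, while $N\ge n^{2/3}$. Condition (ii) covers $\gamma=1$ and $h=0.3n^{-1/5}$, the choices in the numerical work of Xia & Qiu, with only finite variance.

Under (i), the lower limit $Nr^{1+\gamma}$ for the penalty is smaller than theirs by the factor $r/h\to0$. For $\gamma=1$, consistency then requires only $P/\log n\to\infty$ and $P/(nh)\to0$.

Once $\hat m=m_0$, the estimated locations, sizes and curve coincide with those computed with $m_0$ known. This is the oracle property behind their Theorem 4. We neither use nor reprove the rates for known $m_0$.

## 4. EXAMPLES

Each example below satisfies the model, Assumptions 1 and 2, and the inequalities $Nhr^\gamma<P<N$. In each, $m_0=1$, $\gamma=1$ and $K_n/R_n\to\infty$, yet (4) fails. Each violates just one of our three additional conditions. We do not claim that these conditions are the weakest possible. The examples are verified in §S6.

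*Example* 1 (penalty). Take standard normal errors, $h=n^{-1/5}$, $K(z)=2(1-2|z|)_+$, $f(x)=d\,\mathbb 1\{x>1/2\}$ and $P=N/2$. If $d>0$ is small enough, then almost surely $\hat m=0$ for all large $n$.

*Example* 2 (kernel). Keep the errors and bandwidth of Example 1, and take $d=1$, $P=Nr$ and $\kappa>1$. On $[0,1/2]$, let $2K$ be the symmetric triangular density with centre $1/4$ and half-width $1/16$. Then almost surely $\hat m=0$ for all large $n$.

*Example* 3 (tails). Take $K(z)=2(1-2|z|)_+$, $f(x)=\mathbb 1\{x>1/6\}$, $h=n^{-0.32}$ and $P=n^{0.05}$. Put $n_q=2^{2^q}$ and $\varepsilon_i=U_iJ_i$, with all factors independent. Here $U_i$ is uniform on $[-2,-1]\cup[1,2]$, while $J_i=n_q^{0.48}$ with probability $1/n_q$ $(q\ge1)$ and $J_i=1$ otherwise. Then $E|\varepsilon_1|^p<\infty$ for $p<25/12$, but with positive probability $\hat m\ne1$ infinitely often.

## SUPPLEMENTARY MATERIAL

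Sections S1–S3 prove Theorem 1, and §S4 deduces Theorem 2. Sections S5 and S6 concern only the scope of the assumptions. The arguments in §§S1–S3 are deterministic on the probability-one event where $\eta\to0$ and $\|\varepsilon\|^2/n\to\sigma^2$.

### S1. *Weights and steps*

For $w\in\mathbb R^n$, let $V(w)=\sum_{i=0}^n|w_{i+1}-w_i|$, with $w_0=w_{n+1}=0$. If $w$ is supported in a window, summation by parts gives

$$
|\langle w,\varepsilon\rangle|\le V(w)\,N\eta. \tag{5}
$$

Let $x\in D$ if $a=\pm$, and $x\in[0,1]$ if $a=c$. Each $\mu_{a,k}$ is a Riemann sum, equal to $\int_Az^kK(z)\,dz+O(1/N)$. For $a=+,-,c$ respectively, the interval $A$ is $[0,1/2]$, $[-1/2,0]$ or $[-1/2,1/2]\cap[-x/h,(1-x)/h]$. It always contains one of the first two intervals, so the denominator of the weights,

$$
\tfrac12\iint_{A^2}(z-z')^2K(z)K(z')\,dz\,dz'+O(1/N),
$$

is bounded away from zero. Thus $W_{a,i}(x)=N^{-1}K_a(z_i)(\alpha+\beta z_i)$ with $\alpha$ and $\beta$ bounded. For $a=c$, these coefficients change by $O(1/N)$ when $x$ moves by $1/n$. The following facts therefore hold uniformly.

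* **(W1)** The vector $W_a(x)$ is supported in the window at $x$ and has $V\{W_a(x)\}=O(1/N)$. By its definition, it reproduces linear functions.
* **(W2)** On its own side of $x$, $W_{\pm,i}(x)=N^{-1}K^*(|z_i|)+O(N^{-2})$.
* **(W3)** Consecutive rows of $H$ differ by $O(1/N)$ in $\ell_1$ norm, since $O(N)$ entries change by $O(N^{-2})$ and at most two, at the ends of the window, change by $O(1/N)$.

LEMMA 1. *Under Assumptions 1 and 2, uniformly in $s,t\in D$, the vector $u_t$ is supported in the window at $t$, and*

$$
V(u_t)\le C,\qquad cN\le\|u_t\|^2\le CN,\qquad \|u_t-u_s\|_1\le C(n|t-s|+1).
$$

*Proof.* The claim about the support holds because each row of $H$ is supported in a window and sums to one. By (W1), $u_t$ is bounded. By (W3), it changes by $O(1/N)$ between consecutive design points, except across $t$, where it changes by $1+O(1/N)$. This gives the upper bounds on $V(u_t)$ and $\|u_t\|^2$. It also shows that, on one side of $t$, the entries start at absolute value at least $1/3$ and stay above $1/4$ for $cN$ points. Finally, the columns of $H$ have bounded $\ell_1$ norm, so $\|u_t-u_s\|_1\le C\|1_t-1_s\|_1$. ∎

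### S2. *Proof of Proposition 1*

By (5) and (W1), the errors contribute $O(\eta)$ to $M(x)$. If the window at $x$ contains no jump, then $f$ contributes $O(h^2)$, by Taylor's theorem and (W1). If $x=s_j+\tau h$ with $|\tau|\le1/2$, then $f_C$ contributes $O(h)$, and by (W2) the step at $s_j$ contributes $d_jg(\tau)+O(1/N)$. Hence, uniformly,

$$
M(x)=O(\eta)\ \text{ outside the windows at the }s_j,\qquad M(s_j+\tau h)=d_jg(\tau)+o(1). \tag{6}
$$

Suppose that the first $j-1\le m_0$ candidates lie within $o(h)$ of distinct true jumps. Since $\kappa>1/2$ and $h\to0$, the search has removed the windows at those jumps and has not touched the windows at the others.

If $j\le m_0$, let $d^*$ be the largest absolute size among the remaining jumps. By (6), $|M(\hat s_j)|\ge d^*-o(1)$. Therefore $\hat s_j=s_k+\tau h$ for a remaining jump $k$, with $|\tau|\le1/2$ and $|d_kg(\tau)|\ge d^*-o(1)$. As $|d_k|\le d^*$, Assumption 3 and the continuity of $g$ force $\tau\to0$. Then (6) gives $\hat d_j=d_k+o(1)$, and we give this jump the label $j$.

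After $m_0$ steps, the windows at all true jumps have been removed. The first part of (6) then bounds every later $\hat d_j$. ∎

### S3. *Proofs of Proposition 2 and Theorem 1*

*Proof of Proposition 2.* Regard $f_C$ as the vector of its values at the design points, and write $\rho_m=\varepsilon+b_m+v_m$, where

$$
b_m=(I-H)f_C-H\varepsilon-\sum_{m_0<j\le m}\hat d_j\hat u_j,\qquad
v_m=\sum_{j\le m_0}d_ju_{s_j}-\sum_{j\le\min(m,m_0)}\hat d_j\hat u_j .
$$

The candidates are more than $h/2$ apart, so each design point lies in at most two of their windows. The Lipschitz property of $f_C$, (W1), (5) and Proposition 1 therefore give $\|b_m\|_\infty\le C(h+\eta)$ for all $m$. The vector $v_m$ is bounded and vanishes farther than $h$ from the true jumps. Thus $\|\rho_m-\varepsilon\|^2=o(n)$ uniformly in $m$, which proves (a).

By (5) and Lemma 1, uniformly in $m$,

$$
\langle\rho_m,\hat u_m\rangle=\langle v_m,\hat u_m\rangle+O\{N(h+\eta)\}. \tag{7}
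$$

Let $m\le m_0$. In $v_m$, the terms $d_ju_{s_j}$ with $j>m$ vanish on the support of $\hat u_m$. For $j\le m$, Proposition 1 and Lemma 1 give $\|d_ju_{s_j}-\hat d_j\hat u_j\|_1=o(N)$. Hence (7) is $o(N)$, and (2) gives (b).

Let $m>m_0$, so that $|\hat d_m|\le C\eta$. The inner product $\langle v_m,\hat u_m\rangle$ is $O(N)$. It vanishes unless $\hat s_m$ lies within $2h$ of a true jump, which happens for at most $8m_0$ values of $m$. Summing (2), and using (7) and $m^*N\le2n$, we obtain

$$
\sum_{m>m_0}|\Delta_m|\le C\eta\{m^*N(h+\eta)+m_0N\}\le Cn\eta(h+\eta).
$$

This is (c). ∎

*Proof of Theorem 1.* By the mean value theorem and Proposition 2(a),

$$
\mathrm{JIC}(m)-\mathrm{JIC}(m-1)=-\Delta_m/\xi_m+P|\hat d_m|^{-\gamma}, \tag{8}
$$

where $\xi_m\to\sigma^2$ uniformly in $m$. For $m\le m_0$, the right-hand side is at most $-cN+O(P)<0$, so $\hat m\ge m_0$. Summing (8) over $m_0<m\le\hat m$, and using Propositions 1 and 2(c), gives

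$$
0\ge\mathrm{JIC}(\hat m)-\mathrm{JIC}(m_0)\ge-Cn\eta(h+\eta)+(\hat m-m_0)P(C\eta)^{-\gamma}.
$$

This is (3). ∎

### S4. *Proof of Theorem 2*

LEMMA 2. *Suppose that Assumption 1 holds and $E|\varepsilon_1|^p<\infty$ for some $p>2$. Fix $L>0$. Almost surely, for all large $n$, we have $|\sum_{i\in B}\varepsilon_i|\le CNr$ for every block $B$ on which all $|\varepsilon_i|\le LNr$.*

*Proof.* Let $X_i=\min(\varepsilon_i,LNr)$, so that $E(X_i)\le0$ and $|X_i|\le|\varepsilon_i|$. Put $\delta=(p-2)/(4L)$. Since $Nr^2=\log n$ and $r\le n^{-1/4}$, we have $\delta rX_i\le\delta L\log n$ and $r^{p-2}n^{\delta L}\le1$.

For $y\le\delta L\log n$ we have $e^y\le1+y+y^2+|y|^pn^{\delta L}$, as one sees by treating $y\le1$ and $y>1$ separately. Hence $E\exp(\delta rX_i)\le1+C_1r^2$ for a constant $C_1$. Markov's inequality gives

$$
\mathrm{pr}\Big(\sum_{i\in B}X_i>tNr\Big)\le\exp\{C_1(N+1)r^2-\delta t\log n\}\le n^{-4}
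$$

for a large enough constant $t$. There are at most $n^2$ blocks. Apply the Borel–Cantelli lemma, and repeat the argument for $-\varepsilon_i$. ∎

Since $K_n\le Pr^{-\gamma}$ and $R_n\ge nh^2$, Theorem 1 gives

$$
\frac{K_n}{R_n}|\hat m-m_0|\le C\Big(\frac\eta r\Big)^\gamma\frac\eta h\Big(1+\frac\eta h\Big). \tag{9}
$$

Suppose that (i) holds. Assumption 1 gives $Nr=o(n^{4/9})$, so almost surely $|\varepsilon_n|\le n^{4/9}$ for all large $n$. The second Borel–Cantelli lemma then yields $E|\varepsilon_1|^{9/4}<\infty$. Applying Lemma 2 for every integer $L$ shows that $\eta=O(r)$ almost surely. Thus (9) is $O(r/h)=o(1)$, and (3) becomes $\hat m-m_0=O(Nr^{1+\gamma}/P)$.

Suppose that (ii) holds. We have $\eta=O(\bar\eta)$ by (1), and $r\le\bar\eta$. Both $\eta/h$ and $(\eta/r)^\gamma\eta/h$ are therefore at most of order

$$
\bar\eta^2/(rh)=\log\log n/(nh^5\log n)^{1/2}\to0,
$$

so (9) again tends to zero. The consistency statements follow because $\hat m-m_0$ is an integer. ∎

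### S5. *Unimodal kernels satisfy Assumption 3*

Let $\zeta$ have density $2K$ on $[0,1/2]$, with mean $\mu$ and variance $\omega^2$. Then

$$
K^*(z)=2K(z)\{1-\mu(z-\mu)/\omega^2\}. \tag{10}
$$

Suppose that $K$ is nonincreasing on $[0,1/2]$. Then $K^*$ integrates to one, is positive near zero and changes sign at most once, so $g(\tau)<1$ for $\tau\ne0$.

By Khinchin's representation, a nonincreasing density is a mixture of uniform densities on intervals $[0,\Theta]$. Hence $E(\zeta^2)=E(\Theta^2)/3\ge4\mu^2/3$, that is, $\mu^2\le3\omega^2$. The Cauchy–Schwarz inequality gives $\int|K^*|\le(1+\mu^2/\omega^2)^{1/2}\le2$. The negative part of $K^*$ thus has mass at most $1/2$, and $g\ge-1/2$. ∎

### S6. *Verification of the examples*

*Example* 1. Proposition 2 does not involve $P$, and here $\eta=O(r)$. It gives $\Delta_1\le C_0d^2N+o(N)$, with $C_0$ depending only on $K$, and $\sum_{m>1}|\Delta_m|=o(N)$. By (8), uniformly in $m\ge1$,

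$$
\mathrm{JIC}(m)-\mathrm{JIC}(0)\ge N\{1/(2d)-C_0d^2-o(1)\},
$$

which is positive for small $d$.

*Example* 2. Formula (10) gives $g(1/4)=1/2-\mu E(\zeta-\mu)_+/\omega^2=-7/2$. We use only $g(1/4)<-3$, so $K$ may be perturbed to have full support.

Relation (6) does not require Assumption 3. It shows that $|\hat s_1-s_1|\le h/2$ and $3\le|\hat d_1|\le C$. As $\kappa>1$, it also shows that all later $\hat d_j$ are $O(\eta)$. The proofs of Proposition 2(a) and (c) therefore still apply, giving (8) and $\sum_{m>1}|\Delta_m|=o(N)$.

The vector $\hat u_1$ is a translate of $v_0=u_{s_1}$, so $\|v_1\|=\|v_0-\hat d_1\hat u_1\|\ge2\|v_0\|$. Also $b_1=b_0$, and $\langle\varepsilon+b_0,v_m\rangle=o(N)$ for $m=0,1$ by (5) and Lemma 1. Hence

$$
\Delta_1=\|v_0\|^2-\|v_1\|^2+o(N)\le-cN,
$$

and (8) gives $\hat m=0$.

*Example* 3. Assumptions 1–4 hold, with $N=n^{0.68}$, $Nr=n^{0.34}(\log n)^{1/2}$ and $K_n/R_n\sim n^{0.03}(\log n)^{-1/2}$.

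For $n=n_q$, let $E_n$ be the event that exactly one $k\le n$ has $J_k>n^{0.24}$, and that this index has $J_k=n^{0.48}$ and $x_k\in[1/3,2/3]$. Then $\mathrm{pr}(E_n)\to1/(3e)$. On $E_n$, put $Z=\varepsilon_k$ and $T=M(x_k)+M(x_k+)$.

Since $K$ is symmetric and continuous, $W_{+,k}(x_k)=W_{-,k}(x_k+)$. Thus $T$ is a linear form in the errors other than $Z$, and its coefficient of $\varepsilon_{k+1}$ is nonzero by (W2). Given the $J_i$, the event $ZT<0$ therefore has probability $1/2$. By Fatou's lemma, with probability at least $1/(6e)$, the event $E_n\cap\{ZT<0\}$ occurs for infinitely many $n=n_q$. We argue along those $n$.

Lemma 2, applied on each side of $k$, shows that the block sums of the other errors are $O(Nr)=o(|Z|)$. Hence, outside the window at $s_1$,

$$
M(x)=(Z/N)\{\theta K^*(|x-x_k|/h)+o(1)\},
$$

where $\theta=1$ for $x\le x_k$ and $\theta=-1$ for $x>x_k$. Here $K^*(z)=12(1-2z)_+(1-4z)$, whose absolute value is largest only at zero. By Proposition 1, the first candidate removes the window at $s_1$. So $\hat s_2=x_k+o(h)$ and $\hat d_2=\{12\theta+o(1)\}Z/N$, with $\theta$ evaluated at $\hat s_2$. Moreover, $ZT<0$ implies $|M(x_k+)|>|M(x_k)|$, so $\hat s_2\ne x_k$.

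At $z=(x_i-\hat s_2)/h\ne0$, the entry of $\hat u_2$ is $\mathrm{sgn}(z)(1-2|z|)_+^2/2+O(1/N)$. Therefore $\|\hat u_2\|^2\sim N/20$, and the $k$th entry of $\hat u_2$ is $\theta/2+o(1)$. The $k$th entry of $H^{\mathrm T}\hat u_2$ is $o(1)$, because this profile is odd and $K$ is even. The other errors contribute $O(Nr)$ to $\langle\rho_1,\hat u_2\rangle$ by summation by parts, and $v_1$ contributes nothing. Thus $\langle\rho_1,\hat u_2\rangle=\{\theta/2+o(1)\}Z$, and

$$
\Delta_2=2\hat d_2\langle\rho_1,\hat u_2\rangle-\hat d_2^2\|\hat u_2\|^2=\{24/5+o(1)\}Z^2/N\ge cn^{0.28}.
$$

The added penalty is $P/|\hat d_2|=O(n^{0.25})$. By (8), $\mathrm{JIC}(2)<\mathrm{JIC}(1)$, so $\hat m\ne1$. ∎

## REFERENCES

FUK, D. KH. & NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and its Applications* **16**, 643–660.

GRØNNEBERG, S., HERMANSEN, G. & HJORT, N. L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.

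HARTMAN, P. & WINTNER, A. (1941). On the law of the iterated logarithm. *American Journal of Mathematics* **63**, 169–176.

JIA, S. & ZHANG, C. (preprint). Simultaneous jump detection for multiple sequences via screening and multiple testing. *Statistica Sinica*, doi:10.5705/ss.202023.0216.

KANG, K. H., KOO, J. Y. & PARK, C. W. (2000). Kernel estimation of discontinuous regression functions. *Statistics and Probability Letters* **47**, 277–285.

LOADER, C. R. (1996). Change point estimation using nonparametric regression. *Annals of Statistics* **24**, 1667–1678.

MALLAT, S. G. & ZHANG, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* **41**, 3397–3415.

MÜLLER, H.-G. (1992). Change-points in nonparametric regression analysis. *Annals of Statistics* **20**, 737–761.

QIU, P. (1994). Estimation of the number of jumps of the jump regression functions. *Communications in Statistics—Theory and Methods* **23**, 2141–2155.

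WU, J. S. & CHU, C. K. (1993). Kernel-type estimators of jump points and values of a regression function. *Annals of Statistics* **21**, 1545–1566.

XIA, Z. & QIU, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

YAO, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statistics and Probability Letters* **6**, 181–189.

ZOU, C., WANG, G. & LI, R. (2020). Consistent selection of the number of change-points via sample-splitting. *Annals of Statistics* **48**, 413–439.
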